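\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Expected String Stability of Event-Triggered Vehicle Platoons under General I.I.D.\ Delays: Certificates and Bounds on the Minimal Headway}
\author{Claude}
\date{Autonomous unpublished manuscript}

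\begin{document}
\maketitle

\begin{abstract}
This paper considers linear vehicle platoons in which communication delays are i.i.d.\ and each follower holds the newest sample it has received. We give a certificate of expected $\Ltwo$ string stability that applies to every causal event trigger with a maximum transmission interval $T$, and to every delay law under which packets arrive with positive probability. Unbounded delays, losses and reordering are allowed. The certificate contains that of Aguilera et al.\ (2026) once their matrix inequality, which is infeasible as stated, is repaired. For their static trigger we also prove a necessary condition, and we find the minimal headway to leading order in the fast-network limit in two cases. The first covers all these delay laws, provided a closed-loop transfer function peaks at zero frequency. The second covers all admissible gains, provided delays are at most $T$, the sender waits for each reception, and transmissions are at least $T/2$ apart. In a benchmark example, the bounds locate the minimal headway to within $4\%$.
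\end{abstract}

\section{Introduction}

In a human-led platoon, automated vehicles follow a human driver at short distances. The driver's maneuvers are not known in advance, so the followers must keep every maneuver from growing as it travels down the string. This requirement is called string stability \citep{Ploeg2014}.

Cooperative adaptive cruise control (CACC) meets it at small time headways by sending each vehicle's desired acceleration to its follower over a wireless link. The follower acts on sampled and delayed data, and the quality of the link decides how small the headway can be.

For deterministic links, \citet{Oncu2014} analyze periodic sampling with constant delay, and \citet{Dolk2017} design event triggers for delays below a fixed bound. Such bounds are hard to guarantee on a channel that occasionally holds a packet for a long time or drops it.

Among stochastic studies, \citet{Qin2017} use moment dynamics for delays that are multiples of a sampling period. \citet{Maass2024} treat Poisson transmissions with losses by a small-gain argument, and \citet{Pan2026} use the probabilities of finitely many delay intervals. The closest work is \citet{Aguilera2026}, which builds on \citet{Schlotterbeck2024}. Its main theorem certifies expected $\Ltwo$ string stability of an event-triggered platoon from a linear matrix inequality (LMI) and an integral condition on the delay law. The delays must be shorter than the maximum allowable transmission interval (MATI), and no converse is given. Moreover, the hybrid model analyzed there resets the network error to zero at each reception, so a delayed packet delivers the current value of the signal instead of the transmitted one.

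In this paper, we remove the restrictions on the delay support and on the trigger, and we treat packets that carry the transmitted value (Theorem~\ref{thm:main}). The earlier theorem, after a necessary repair, is a special case (Proposition~\ref{prop:earlier}). For the static trigger of \citet{Aguilera2026}, we then prove a converse (Theorem~\ref{thm:nec}) and two-sided bounds on the minimal headway. These bounds match to leading order for fast networks in the two cases specified in Theorem~\ref{thm:headway}.

We follow the input--output approach to sampling of \citet{Mirkin2007} and \citet{Cantoni2019}, and combine quadratic constraints as in \citet{Megretski1997}. The main new ingredient is an averaging inequality for the mean network error that holds for all admissible schedules (Lemma~\ref{lem:avg}). The converse uses the aliasing description of sampled-data systems \citep{Araki1996}. It also uses the idea that an input can force an event trigger to act periodically, which is discussed for other triggers by \citet{Antunes2023}.

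\emph{Notation:} The norm and inner product of $\Ltwo(\R)$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\|\cdot\|_B$ is the norm over an interval $B$. The space $H^1$ consists of the functions with $f,\dot f\in\Ltwo(\R)$. The unitary Fourier transform of $f$ is $f_\omega$, and $x_+:=\max\{x,0\}$. Vehicle signals are zero at negative times. A transfer function also denotes its operator, and in frequency-domain formulas it is evaluated at $\jj\omega$.

\section{Problem setting}

\subsection{CACC closed-loop platoon model}

We use the model of \citet{Aguilera2026}. The velocity $v_i$, acceleration state $a_i$, desired acceleration $u_i$ and spacing error $e_i$ of vehicle $i$ obey
\begin{equation}\label{eq:model}
\begin{gathered}
\dot v_i=-\alpha v_i+a_i,\qquad \tau_d\dot a_i=-a_i+u_i,\qquad \dot e_i=v_{i-1}-v_i-h\dot v_i,\\
h\dot u_i=-u_i+\chi_i,\qquad \chi_i=k_pe_i+k_d\dot e_i+\hat u_{i-1}.
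\end{gathered}
\end{equation}
Here $h>0$ is the headway, $\alpha\ge0$ and $\tau_d>0$. The gains are admissible, meaning that $k_p>0$ and $k_d>k_p\tau_d$. The signal $\hat u_{i-1}$ is the received version of $u_{i-1}$. We fix a pair $(i-1,i)$ with input $\chi_{i-1}$ and write
\[
u:=u_{i-1},\qquad \hat u:=\hat u_{i-1},\qquad w:=\dot u=(\chi_{i-1}-u)/h,\qquad \eps:=u-\hat u .
\]

\subsection{Network layer}

Packet $k\ge1$ leaves at time $t_k$, carries $u(t_k)$ and arrives at $t_k+\delta_k$. A lost packet has $\delta_k=\infty$.

\begin{assumption}\label{ass:delay}
The delays are i.i.d.\ with law $\mu$ on $[0,\infty]$, where $\mu([0,\infty))>0$. They are independent across links and independent of $\chi_{i-1}$.
\end{assumption}

Let $\F_k$ be the $\sigma$-algebra generated by $\delta_1,\dots,\delta_k$, and let $T>0$ be the MATI.

\begin{assumption}\label{ass:trigger}
The times $0=t_0<t_1<\cdots$ tend to infinity and satisfy $t_k-t_{k-1}\le T$. Transmissions before time $t$ do not depend on the input after $t$. For each fixed input, $t_k$ is $\F_{k-1}$-measurable.
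\end{assumption}

The trigger may therefore be static or dynamic, and it may use acknowledgments. The follower discards outdated packets:
\begin{equation}\label{eq:receiver}
\hat u(t)=u(t_{n(t)}),\qquad n(t):=\max\bigl(\{0\}\cup\{k\ge1: t_k+\delta_k\le t\}\bigr).
\end{equation}
When packets arrive in order, this is the update law (7) of \citet{Aguilera2026}. Their hybrid model $\mathcal H_i$ has one packet in flight at a time and instead sets $\hat u$ to $u(t_k+\delta_k)$ on reception. Our sufficient condition covers both receivers.

The converse results concern their static trigger, evaluated with the last transmitted sample. For $\sigma,\rho>0$, it is
\begin{equation}\label{eq:static}
t_k=\min\Bigl\{t_{k-1}+T,\ \inf\bigl\{t\ge t_{k-1}+\vartheta_{k-1}:(u(t)-u(t_{k-1}))^2\ge\sigma[\rho u(t)^2+w(t)^2]\bigr\}\Bigr\}.
\end{equation}
Let $\tau_m\in(0,T]$ be the minimum inter-event time. The \emph{free-running} version has $\vartheta_k=\tau_m$. The \emph{waiting} version has $\vartheta_k=\max\{\tau_m,\delta_k\}$, with $\delta_0:=0$. It suspends events while the last packet is in flight, as $\mathcal H_i$ does. Both versions satisfy Assumption~\ref{ass:trigger}.

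\section{Input--output modelling}

With Laplace variable $p$, define
\[
R(p):=\frac{(p+\alpha)(\tau_dp+1)}{\Delta(p)},\qquad S(p):=pR(p),\qquad \Delta(p):=p(p+\alpha)(\tau_dp+1)+k_dp+k_p .
\]
The cubic $\Delta$ is Hurwitz because $(1+\alpha\tau_d)(\alpha+k_d)>\tau_dk_p$. Let $\gamma_R:=\sup_\omega|R|$ and $\gamma_S:=\sup_\omega|S|\ge1$. A direct computation gives
\begin{equation}\label{eq:pr}
\re R=\bigl[\alpha k_p+(k_d(1+\alpha\tau_d)-k_p\tau_d)\omega^2\bigr]/|\Delta|^2\ge0 .
\end{equation}
From zero initial conditions, \eqref{eq:model} yields $p(p+\alpha)(\tau_dp+1)e_i=u-\chi_i$. Hence
\begin{equation}\label{eq:io}
\chi_{i-1}=u+hw,\qquad \chi_i=u-S\eps .
\end{equation}

To describe the link, call $(t_{k-1},t_k]$ the $k$th \emph{cell}, and let $k(s)$ be the index of the cell containing $s>0$. A sample taken at or after $s$ first reaches the follower at time $D(s):=\min_{l\ge k(s)}(t_l+\delta_l)$. For the receiver \eqref{eq:receiver},
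\begin{equation}\label{eq:repr}
\eps(t)=\int_0^t w(s)\,\mathbf 1\{t<D(s)\}\,ds .
\end{equation}
Define the \emph{effective delay} $V_k:=\min_{l\ge0}(lT+\delta_{k+l})$. It is independent of $\F_{k-1}$ and has the law of $V:=V_1$. Since $D(s)\le t_{k(s)}+V_{k(s)}$,
\begin{equation}\label{eq:dom}
|\eps(t)|\le\int_0^t|w(s)|\,\mathbf 1\{t<t_{k(s)}+V_{k(s)}\}\,ds .
\end{equation}
This bound also holds in $\mathcal H_i$, where $\hat u(t)=u(t')$ for some $t'\in[t_{n(t)},t]$.

The delay law enters the certificate through $m_1:=\E V$ and $m_2:=\E V^2$. Set
\begin{equation}\label{eq:consts}
\bar b:=m_1+\frac T2,\qquad \tilde b:=\sqrt{\bar b^2+\frac{T^2}{12}},\qquad q:=Tm_1+\frac{m_2}2,\qquad g_0^2:=\frac{4T^2}{\pi^2}+Tm_1+\sqrt{2m_2q}.
\end{equation}

\begin{remark}
Both moments are finite under Assumption~\ref{ass:delay}, even if $\mu$ has infinite mean (Lemma~\ref{lem:mom}). One always has $V\le\delta_1$, with equality if $\mu([0,T])=1$. The number $\bar b$ is the mean age of information of a link with period $T$. Minima such as $V$ are familiar from the age analysis of infinite-server queues \citep{Talak2019}.
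\end{remark}

\section{Main Results}

\subsection{String stability notion}

\begin{definition}[\citealp{Aguilera2026}]\label{def:ss}
The platoon is \emph{expected $\Ltwo$ string stable} if each pair, started at zero, satisfies
$\E\bigl[\|\chi_i\|_{[0,t]}^2\mid\chi_{i-1}\bigr]\le\|\chi_{i-1}\|_{[0,t]}^2$
for all $t>0$ and all $\chi_{i-1}\in\Ltwo$.
\end{definition}

By Assumption~\ref{ass:delay}, we may treat the input as deterministic. Put $\bar\eps:=\E\eps$. Causality and monotone convergence show that Definition~\ref{def:ss} is equivalent to the same inequality on $[0,\infty)$. By \eqref{eq:io} and integration by parts, $\|\chi_{i-1}\|^2=\|u\|^2+h^2\|w\|^2$ and $\ip{u}{S\eps}=-\ip{w}{R\eps}$. Here $\E\|\eps\|^2$ is finite by Lemma~\ref{lem:gain}. String stability is therefore equivalent to
\begin{equation}\label{eq:J}
J:=2\ip{w}{R\bar\eps}+\E\|S\eps\|^2\le h^2\|w\|^2\quad\text{for all }u\in H^1\text{ vanishing on }(-\infty,0].
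\end{equation}

\subsection{Sufficient conditions and main theorem}

Call $g$ a \emph{link gain} if $\E\|\eps\|^2\le g^2\|w\|^2$ for every input.

\begin{condition}[Frequency-domain certificate]\label{cond:main}
There are $\kappa\ge\gamma_S^2$, $\lambda\ge0$ and $c,\omega_c>0$ such that, for all $\omega\in\R$, the last denominator below is positive and
\begin{equation}\label{eq:cond}
h^2\ge\kappa g^2+\lambda\Bigl(1-\frac1{\Pi_2}\Bigr)+\frac{|R|^2}{\kappa-|S|^2+\lambda/\Pi_1}.
\end{equation}
Here $\Omega:=(\omega_c^2+\omega^2)/(2\omega_c)$ and
\[
\Pi_1:=\tilde b^2+c\bar b+(c+\bar b)\Bigl(q+\frac{T^2}7\Bigr)\Omega,\qquad \Pi_2:=1+\frac{\bar b+T^2\Omega/8}{c}.
\]
\end{condition}

With $\lambda=0$, the test uses only the size of the network error. The multiplier $\lambda$ exploits the fact that the low-pass system $R$ averages this error over many cells.

\begin{theorem}[Expected $\Ltwo$ string stability]\label{thm:main}
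Let Assumptions~\ref{ass:delay} and~\ref{ass:trigger} hold, with the receiver \eqref{eq:receiver} or that of $\mathcal H_i$. Then $g_0$ is a link gain. If Condition~\ref{cond:main} holds for some link gain $g$, the platoon is expected $\Ltwo$ string stable. In particular, this is the case whenever
\begin{equation}\label{eq:closed}
h^2\ge\gamma_R(\bar b+\tilde b)+\gamma_S\Bigl(q+\frac{T^2}4\Bigr)+\gamma_S^2g_0^2 .
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.\hfill$\blacksquare$
\medskip

Thus every MATI and every law in Assumption~\ref{ass:delay} admit a finite headway that works for all triggers. The right-hand sides of \eqref{eq:closed}, and of \eqref{eq:cond} with $g=g_0$, increase with $m_1$ and $m_2$. Upper bounds on these moments are therefore enough.

We next compare with Theorem~1 of \citet{Aguilera2026}. Its LMI, at unit gain, asks for $\nu,\gamma_l>0$ and a quadratic form $Q\ge0$ in the state of the pair such that
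\begin{equation}\label{eq:oldlmi}
\dot Q\le-\rho u^2-w^2+\nu(\chi_{i-1}^2-\chi_i^2)+\gamma_l^2\eps^2,
\end{equation}
with $\eps$ treated as a free input. Its other hypotheses imply that, for some $\bar v$,
\begin{equation}\label{eq:oldtan}
\mu([0,\bar v])=1,\qquad \bar v<T<\frac{\pi}{2\gamma_l},\qquad \E\tan(\gamma_l\delta_1)\le\cot(\gamma_lT).
\end{equation}

\begin{proposition}\label{prop:earlier}
Inequality \eqref{eq:oldlmi} is infeasible for $\rho>0$. Suppose that it holds with the term $-\rho u^2$ deleted, and that \eqref{eq:oldtan} holds. Then $g=1/\gamma_l$ is a link gain of $\mathcal H_i$, and Condition~\ref{cond:main} holds with this $g$ and $\lambda=0$.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:earlier}.\hfill$\blacksquare$
\medskip

The earlier proof makes no use of the deleted term. We call the result with that term deleted the \emph{repaired certificate}.

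\subsection{Necessary conditions and minimal headway}

From now on we consider the trigger \eqref{eq:static} and the receiver \eqref{eq:receiver}. Let $A$ be the sum of $V$ and an independent uniform variable on $[0,T]$, so that $\E A=\bar b$. Put $Z:=\E e^{-\jj\omega A}$ and $\omega_n:=\omega+2\pi n/T$.

\begin{theorem}[Converse]\label{thm:nec}
Let Assumption~\ref{ass:delay} hold, with the receiver \eqref{eq:receiver} and either version of \eqref{eq:static}, for any $\sigma,\rho>0$ and $\tau_m\in(0,T]$. If the platoon is expected $\Ltwo$ string stable, then
\begin{equation}\label{eq:nec}
\frac{|1-S(1-Z)|^2}{1+h^2\omega^2}+|SZ|^2\sum_{n\ne0}\frac1{1+h^2\omega_n^2}\le1\qquad\text{for all }\omega\in\R .
\end{equation}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:nec}.\hfill$\blacksquare$
\medskip

As a rule acting on $u$ and $w$, \eqref{eq:static} does not involve $h$, and so neither does $J$. By \eqref{eq:J}, there is a \emph{minimal headway} $h_*$ such that string stability holds exactly when $h\ge h_*$. Define
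\[
\Lambda(\varsigma):=\max_\omega\Bigl\{\bar b\re R+\sqrt{\bar b^2(\re R)^2+\varsigma^2|R|^2}\Bigr\},\qquad
\varsigma_0^2:=\frac{T^2}{12},\qquad \varsigma_1^2:=\frac{T^2-T\tau+\tau^2}9,
\]
where $\tau:=\min\{\tau_m,T/2\}$. Note that $\varsigma_0^2\le\varsigma_1^2\le\frac43\varsigma_0^2$.

\begin{theorem}[Minimal headway]\label{thm:headway}
In the setting of Theorem~\ref{thm:nec}, there are constants $b_0,C>0$, depending only on $(\alpha,\tau_d,k_p,k_d)$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $T$ and $\mu$,
\[
(\alpha/k_p)(T+2m_1)\le h_*^2\le2\gamma_R(1+3\gamma_S)(T+m_1).
\]
\item[(b)] If $\bar b\le b_0$, then
\[
\Lambda(\varsigma_0)-C\bar b^2\le h_*^2\le\gamma_R(\bar b+\tilde b)+C\bar b^2 .
\]
If, in addition, $|R|$ attains its maximum at $\omega=0$, then $h_*^2=(\alpha/k_p)(\bar b+\tilde b)+O(\bar b^2)$.
\item[(c)] Suppose that $\bar b\le b_0$, that $\mu([0,T])=1$, and that the waiting version is used. Then $h_*^2\le\Lambda(\varsigma_1)+C'T^{4/3}$, where $C'$ depends only on $(\alpha,\tau_d,k_p,k_d)$ and $\sigma\rho$. If also $\tau_m\ge T/2$, then, for all admissible gains,
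\begin{equation}\label{eq:exact}
h_*^2=\max_\omega\Bigl\{\bar b\re R+\sqrt{\bar b^2(\re R)^2+\tfrac{T^2}{12}|R|^2}\Bigr\}+O(T^{4/3}).
\end{equation}
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:headway}.\hfill$\blacksquare$

\begin{remark}\label{rem:gap}
For $\alpha>0$, part (a) shows that $h_*$ has the order of $\sqrt{T+m_1}$, uniformly over delay laws. In (b), the leading terms differ by a factor of at most $\gamma_R/\max_\omega\re R$. In (c) with $\tau_m<T/2$, the leading-order bounds on $h_*$ differ by a factor of at most $(4/3)^{1/4}<1.075$. Formula \eqref{eq:exact} also shows that the mean age does not determine the threshold. The aliasing term $T^2|R|^2/12$ contributes at leading order, whereas $\sigma$ and $\rho$ do not.
\end{remark}

\section{Numerical Examples}

We take the benchmark of \citet{Aguilera2026}: $\alpha=0.1$, $\tau_d=0.1$\,s, $k_p=0.2$, $k_d=0.7$ and $h=0.6$\,s. All figures come from evaluating the inequalities above, without simulation. With $x:=\omega^2$, we have $|R|^2=P_1/P_2$ and $\re R=(0.02+0.687x)/P_2$, where
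\[
P_1=0.01+1.0001x+0.01x^2,\qquad P_2=0.04+0.236x+0.8601x^2+0.01x^3 .
\]
These give $\gamma_R\le1.32$, $\gamma_S^2\le1.125$ and $\max\re R\ge1.30$. At $x=0.2$, $R\approx1.2935-0.2368\jj$.

\subsection{Certified delay laws}

Let $T=200$\,ms. By Proposition~\ref{prop:earlier} and minimization over $\kappa$, the repaired certificate requires $h^2\ge2|R|/\gamma_l+|S|^2/\gamma_l^2$. At $x=0.2$ this forces $\gamma_l>7.43$, so the reported value $6.58$ is not attainable. Jensen's inequality in \eqref{eq:oldtan} then gives $\E\delta_1\le\pi/(2\gamma_l)-T<11.5$\,ms.

Theorem~\ref{thm:main} certifies every law with $m_1\le22$\,ms and $m_2\le10^{-3}$\,s$^2$. Examples are $\mathcal U[0,44\,\mathrm{ms}]$ and the untruncated exponential law with mean $22$\,ms. To see this, evaluate \eqref{eq:cond} at these moment bounds with $(\kappa,\lambda,c,\omega_c)=(1.125,0.333,0.145,0.5)$. Since $\kappa g_0^2+\lambda<0.3598$, it is enough that $|R|^2(x+\Pi_2/\lambda)\le\kappa+\lambda/\Pi_1$. This follows from
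\[
P_1\,(5.56+1.104x)(1+0.0775x)\le P_2\,\bigl[1.125(1+0.0775x)+9.09\bigr].
\]
For $x\ge0$, the right side exceeds the left by at least $0.353-3.162x+7.21x^2$, which is positive.

Now let $T=50$\,ms, and assume only that a packet arrives within $45$\,ms with probability at least $1/2$. Comparison with a geometric variable gives $m_1\le0.095$\,s and $m_2\le0.014025$\,s$^2$. The right side of \eqref{eq:closed} is then below $0.359$. The platoon is string stable even if all the other packets are lost.

\subsection{Excluded delay laws}

Return to $T=200$\,ms and assume $\mu([0,T])=1$. With $W:=(1-Z)/(\jj\omega)$, inequalities \eqref{eq:nec} and \eqref{eq:alias} give, for $0<\omega\le\pi/T$,
\begin{equation}\label{eq:numnec}
h^2\ge2\re(RW)+|SW|^2+(1+h^2\omega^2)|RZ|^2\frac{T^2/12}{h^2+T^2/\pi^2}.
\end{equation}
Here $A\le2T$, $\operatorname{Var}A\le T^2/3$ and $\E A^2\le M:=2Tm_1+T^2/3$. Hence
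\[
\re W\ge\bar b-\omega^2TM/3,\qquad |\im W|\le\omega M/2,\qquad |Z|^2\ge1-\omega^2T^2/3 .
\]
At $x=0.2$ and $h=0.6$, the right side of \eqref{eq:numnec} exceeds $0.3605$ whenever $m_1\ge32$\,ms. This excludes the truncated exponential and gamma laws, with means of about $34$ and $36$\,ms, that are marked feasible in Table~2 of \citet{Aguilera2026}. They are string unstable when packets carry the transmitted value.

For $m_1=22$\,ms and $h=0.579$, the right side exceeds $0.3356>h^2$. Thus $0.579<h_*\le0.6$ for $\mathcal U[0,44\,\mathrm{ms}]$. Table~\ref{tab:sum} collects the results.

\begin{table}[ht]
\centering
\caption{Benchmark at $h=0.6$\,s. The last row concerns \eqref{eq:receiver} and \eqref{eq:static}.}\label{tab:sum}
\begin{tabular}{@{}llll@{}}
\toprule
$T$ (ms) & Delay law & Repaired certificate & This paper\\
\midrule
200 & $\mathcal U[0,44\,\mathrm{ms}]$ & inconclusive & stable\\
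200 & exponential, mean $22$\,ms & not applicable & stable\\
50 & half within $45$\,ms, half lost & not applicable & stable\\
200 & support in $[0,T]$, mean $\ge32$\,ms & inconclusive & unstable\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For i.i.d.\ delays and causal triggers with a MATI, two moments of the effective delay suffice to certify expected string stability, with no bound on the delay support. For the static trigger, a converse measures the remaining conservatism, and the minimal headway is known to leading order in the two cases of Theorem~\ref{thm:headway}. Outside these cases, the gaps in Remark~\ref{rem:gap} remain open. So does the exact threshold at a fixed network speed.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with three lemmas. Let $\Psi(x):=\E(V-x)_+$, so that $\Psi(0)=m_1$ and $\int_0^\infty\Psi=m_2/2$. Note also that $q=\int_0^\infty(T+\xi)\Prob(V>\xi)\,d\xi$.

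\begin{lemma}\label{lem:mom}
The variable $V$ has an exponentially decaying tail, and $m_2\le2m_1(T+m_1)$. Consequently, $g_0^2\le2(T+m_1)^2$ and $\E A^2\le3\bar b^2$.
\end{lemma}
\begin{proof}
Choose $x_0$ with $\pi_0:=\mu([0,x_0])>0$. Then $\Prob(V>x_0+nT)\le(1-\pi_0)^{n+1}$.

For $x,y\ge0$, put $l_0:=\lfloor x/T\rfloor+1$. The event $\{V>x\}$ belongs to $\F_{l_0}$, and $V>x+y$ implies $T+V_{1+l_0}>y$. Hence $\Prob(V>x+y)\le\Prob(V>x)\Prob(T+V>y)$. Integration over $x$ and $y$ gives $m_2/2\le m_1(T+m_1)$. The last two claims follow from $\sqrt{2m_2q}\le m_2+Tm_1$ and $\E A^2=m_2+Tm_1+T^2/3$.
\end{proof}

\begin{lemma}\label{lem:gain}
For every input, $\E\|\eps\|^2\le g_0^2\|w\|^2$.
\end{lemma}
\begin{proof}
Let $f:=|w|$, $G_k:=t_k-t_{k-1}$ and $Y_k:=\int_{t_{k-1}}^{t_k}f$. Then $\sum_kY_k^2/G_k\le\|w\|^2$. By \eqref{eq:dom},
\[
\|\eps\|^2\le2\iint_{s<s'}f(s)f(s')\,(t_{k(s)}+V_{k(s)}-s')_+\,ds\,ds'.
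\]
Cell $k$ is $\F_{k-1}$-measurable, $V_k$ is independent of $\F_{k-1}$, and $f$ is deterministic. Conditioning the contribution of $s\in(t_{k-1},t_k]$ on $\F_{k-1}$ therefore gives
\[
\E\|\eps\|^2\le\E\sum_k\Bigl[\int_{t_{k-1}}^{t_k}\Bigl(\int_{t_{k-1}}^tf\Bigr)^2dt+m_1Y_k^2+2Y_k\int_{t_k}^\infty f(s')\Psi(s'-t_k)\,ds'\Bigr].
\]
The first terms sum to at most $(4T^2/\pi^2)\|w\|^2$. This is Wirtinger's inequality, $\int_0^G y^2\le(2G/\pi)^2\int_0^G\dot y^2$ for $y(0)=0$. The second terms sum to at most $Tm_1\|w\|^2$. For the third terms, observe that
\[
\sum_{t_k<s'}G_k\Psi(s'-t_k)=\int_0^\infty\Prob(V>\xi)\sum_{s'-\xi<t_k<s'}G_k\,d\xi\le q,
\]
because the inner sum is at most $T+\xi$. By Cauchy--Schwarz, the third terms sum to at most
\[
2\Bigl(\frac{m_2}2\sum_k\frac{Y_k^2}{G_k}\Bigr)^{1/2}\bigl(q\|w\|^2\bigr)^{1/2}\le\sqrt{2m_2q}\,\|w\|^2.\qedhere
\]
\end{proof}

\begin{lemma}[Averaging]\label{lem:avg}
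For all $c,\omega_c>0$ and every input,
\[
I:=\int_\R\Bigl(\frac{|\bar\eps_\omega|^2}{\Pi_1}+\frac{|w_\omega|^2}{\Pi_2}\Bigr)d\omega\le\|w\|^2 .
\]
\end{lemma}
\begin{proof}
Given a schedule, let $\nu_s$ be the measure on $(s,\infty)$ with density $t\mapsto\bar F(t-t_{k(s)})$, where $\bar F(\xi):=\Prob(V>\xi)$. Its mass is $b(s):=m_1+t_{k(s)}-s$. Let $y,z\in H^1$. By \eqref{eq:dom}, the conditioning used in Lemma~\ref{lem:gain}, and Cauchy--Schwarz,
\begin{align}
|\ip y{\bar\eps}+\ip zw|^2&\le\Bigl(\E\int_0^\infty|w(s)|\Bigl[|z(s)|+\int|y|\,d\nu_s\Bigr]ds\Bigr)^2\notag\\
&\le\|w\|^2\,\E\int_0^\infty(c+b(s))\Bigl[\frac{z(s)^2}c+\int y^2d\nu_s\Bigr]ds.\label{eq:cs}
\end{align}
We bound the last integral for each fixed schedule. We will use the estimate
\begin{equation}\label{eq:osc}
\Bigl|\int_\R\Theta\,(y^2)'\Bigr|\le M\|y\|\|\dot y\|\qquad\text{if }0\le\Theta\le M .
\end{equation}
It holds because $\int_\R(y^2)'=0$, so that $\Theta$ may be replaced by $\Theta-M/2$.

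At a given time, let $G$ be the length of the current cell and $x$ the time remaining in it. The functions
\[
\Phi:=x(G-x)/2\in[0,T^2/8],\qquad \Phi_1:=(c+2m_1)\Phi+x(G^2-x^2)/3
\]
vanish at every $t_k$. Their time derivatives are the deviations of $b$ and of $(c+b)b$ from their cell averages. These averages increase with $G$, so
\begin{equation}\label{eq:cellavg}
b\le\bar b+\dot\Phi,\qquad (c+b)b\le\tilde b^2+c\bar b+\dot\Phi_1 .
\end{equation}
Integration by parts and \eqref{eq:osc} give
\begin{equation}\label{eq:zpart}
\frac1c\int_0^\infty(c+b)z^2\le\Bigl(1+\frac{\bar b}c\Bigr)\|z\|^2+\frac{T^2}{8c}\|z\|\|\dot z\| .
\end{equation}

For the term in $y$, write
\[
\int y^2d\nu_s=b(s)y(s)^2+\int_s^\infty(y^2)'(t)\bigl[(t_{k(s)}-t)_++\Psi((t-t_{k(s)})_+)\bigr]dt .
\]
Multiply by $c+b(s)$, integrate in $s$, and apply \eqref{eq:cellavg} and Fubini's theorem. This gives
\[
\int_0^\infty(c+b(s))\int y^2d\nu_s\,ds\le(\tilde b^2+c\bar b)\|y\|^2+\int_0^\infty(\Theta_1-\Phi_1+\Theta_2)(y^2)',
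\]
where
\[
\Theta_1=x\int_x^G(c+m_1+\xi)\,d\xi,\qquad
\Theta_2(t)=\int_0^\infty\bar F(\xi)\int_{\{0<s<t:\ t_{k(s)}>t-\xi\}}(c+b(s))\,ds\,d\xi .
\]
First, $\Theta_1-\Phi_1=c\Phi+x(G^2-x^2)/6$, which lies in $[0,cT^2/8+T^3/15]$. Second, the inner domain in $\Theta_2$ is an interval that starts at some $t_k$ and has length at most $T+\xi$. By \eqref{eq:cellavg}, the inner integral is at most $(c+\bar b)(T+\xi)+T^2/8$. Hence $0\le\Theta_2\le(c+\bar b)q+m_1T^2/8$, and
\[
0\le\Theta_1-\Phi_1+\Theta_2\le(c+\bar b)(q+T^2/7).
\]
Now \eqref{eq:osc} gives
\begin{equation}\label{eq:ypart}
\int_0^\infty(c+b(s))\int y^2d\nu_s\,ds\le(\tilde b^2+c\bar b)\|y\|^2+(c+\bar b)\Bigl(q+\frac{T^2}7\Bigr)\|y\|\|\dot y\| .
\end{equation}
We have $\|y\|\|\dot y\|\le\int\Omega|y_\omega|^2d\omega$, and likewise for $z$. So \eqref{eq:cs}, \eqref{eq:zpart} and \eqref{eq:ypart} yield
\[
|\ip y{\bar\eps}+\ip zw|^2\le\|w\|^2\int_\R\bigl(\Pi_1|y_\omega|^2+\Pi_2|z_\omega|^2\bigr)d\omega .
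\]
The choices $y_\omega=\bar\eps_\omega/\Pi_1$ and $z_\omega=w_\omega/\Pi_2$ define real functions in $H^1$ and give $I^2\le\|w\|^2I$.
\end{proof}

\emph{Step 1 (Certificate).} Lemma~\ref{lem:gain} shows that $g_0$ is a link gain. For any link gain $g$, splitting $\eps$ into its mean and its fluctuation gives
\[
\E\|S\eps\|^2\le\|S\bar\eps\|^2+\kappa\,\E\|\eps-\bar\eps\|^2\le\|S\bar\eps\|^2-\kappa\|\bar\eps\|^2+\kappa g^2\|w\|^2 .
\]
Adding $\lambda(\|w\|^2-I)\ge0$ to $J$, we obtain
\[
J\le\int_\R\Bigl\{\Bigl[\kappa g^2+\lambda-\frac\lambda{\Pi_2}\Bigr]|w_\omega|^2+2|R||w_\omega||\bar\eps_\omega|-\Bigl[\kappa-|S|^2+\frac\lambda{\Pi_1}\Bigr]|\bar\eps_\omega|^2\Bigr\}d\omega .
\]
Maximize the integrand over $|\bar\eps_\omega|$ and apply \eqref{eq:cond}. This proves \eqref{eq:J}.

\emph{Step 2 (Closed form).} Put $\Sigma:=\bar b+\tilde b$. Choose $g=g_0$, $\kappa=\gamma_S^2$, $\lambda=\gamma_R\Sigma$, $c=\tilde b$ and $\omega_c=\gamma_S/\gamma_R$. Then $|R|^2\Omega\le\gamma_R\gamma_S$. The last term of \eqref{eq:cond} is at most
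\[
\frac{|R|^2\Pi_1}\lambda\le\frac{|R|^2\tilde b}{\gamma_R}+\gamma_S\Bigl(q+\frac{T^2}7\Bigr).
\]
Since $\tilde b/\Sigma\le2/3$, we also have
\[
\frac\lambda{\Pi_2}=\frac{\gamma_R\tilde b}{1+T^2\Omega/(8\Sigma)}\ge\frac{|R|^2\tilde b}{\gamma_R}\Bigl(1-\frac{T^2\Omega}{8\Sigma}\Bigr)\ge\frac{|R|^2\tilde b}{\gamma_R}-\frac{\gamma_ST^2}{12}.
\]
As $1/7+1/12<1/4$, inequality \eqref{eq:closed} implies \eqref{eq:cond}.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:earlier}}\label{app:earlier}

\emph{Step 1 (Infeasibility).} Integrate \eqref{eq:oldlmi} from the zero state and use $Q\ge0$ and \eqref{eq:io}. For all $u\in H^1$ and $\eps\in\Ltwo$ supported in $[0,\infty)$, this gives
\[
\rho\|u\|^2+\nu\bigl(2\ip w{R\eps}+\|S\eps\|^2\bigr)\le(\nu h^2-1)\|w\|^2+\gamma_l^2\|\eps\|^2 .
\]
Take $\eps=0$ and stretch a fixed $u\neq0$ in time, so that $\|w\|/\|u\|\to0$. This is a contradiction if $\rho>0$.

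\emph{Step 2 (Frequency inequality).} Without the term in $\rho$, the inequality extends to all $w,\eps\in\Ltwo(\R)$ by time invariance and density. It therefore holds at each frequency. With $\kappa:=\gamma_l^2/\nu$, it reads
\[
\begin{bmatrix}h^2-1/\nu&-R\\-\bar R&\kappa-|S|^2\end{bmatrix}\succeq0 .
\]
Equality $\kappa=|S|^2$ would force $R=0$ and then $\kappa=0$. Hence $\kappa>|S|^2$ and $h^2\ge1/\nu+|R|^2/(\kappa-|S|^2)$ for every $\omega$. This is \eqref{eq:cond} with $\lambda=0$ and $g=1/\gamma_l$.

\emph{Step 3 (Link gain).} This step is the Riccati argument of \citet{Aguilera2026}. Let $r_k:=t_k+\delta_k$ and $r_0:=0$. In $\mathcal H_i$, we have $0\le t_k-r_{k-1}\le T$, and $\eps$ equals $y:=u-u(r_{k-1})$ on $[r_{k-1},r_k)$. If $\dot\phi=-\gamma_l^2-\phi^2$, then
\[
w^2-\gamma_l^2y^2=(w-\phi y)^2+(\phi y^2)' .
\]
Use $\phi=\gamma_l\cot(\gamma_l(t-r_{k-1}))$ before $t_k$, and $\phi=\gamma_l\tan(\gamma_l(r_k-t))$ after $t_k$. This gives
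\[
\int_{r_{k-1}}^{r_k}(w^2-\gamma_l^2\eps^2)\ge\gamma_l\bigl[\cot(\gamma_lT)-\tan(\gamma_l\delta_k)\bigr]y(t_k)^2 .
\]
Since $y(t_k)$ is $\F_{k-1}$-measurable, the right side has nonnegative mean by \eqref{eq:oldtan}. Summing over $k$ completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

By continuity, we may assume that $\omega\notin(\pi/T)\mathbb Z$. Fix a finitely supported complex sequence $(c_n)$.

\emph{Step 1 (An input that causes no event).} Choose $\beta\ge\sigma^{-1/2}$ and set $u(t)=(e^{\beta t}-1)/(e^{\beta T}-1)$ on $[0,T]$. There $\sigma w^2>u^2$, so $t_1=T$. For $t\ge T$, set $u=1+\eta\zeta$. Here $\zeta$ is Lipschitz, $\zeta(T)=0$, and $\zeta(t)=\re\sum_nc_ne^{\jj\omega_nt}$ for $t\ge2T$. For small $\eta>0$,
\[
(u(t)-u(t'))^2<\sigma\rho\,u(t)^2\qquad\text{for all }t,t'\ge T .
\]
Hence $t_k=kT$ for every realization of the delays. By causality, Definition~\ref{def:ss} applies to $\chi_{i-1}=u+hw$ on every finite horizon.

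\emph{Step 2 (Mean response).} We now have $n(t)\ge k$ exactly when $kT+V_k\le t$. Therefore
\[
\E\hat u(t)=\sum_{k\ge1}u(kT)\psi(t-kT),\qquad \psi(t):=\Prob(t-T<V\le t).
\]
The function $\psi$ decays exponentially. It satisfies $\sum_{k\in\mathbb Z}\psi(t-kT)=1$ and $\int\psi(t)e^{-\jj\omega t}dt=TZ$. By \eqref{eq:io}, $\E\chi_i=(1-S)u+S\,\E\hat u$. Up to an exponentially decaying term, it follows that $\E\chi_i(t)=1+\eta\re(e^{\jj\omega t}P(t))$, where $P$ is bounded and $T$-periodic with mean
\[
\bar P=(1-S)c_0+SZ\sum_nc_n .
\]

\emph{Step 3 (Power balance).} Because $\omega\notin(\pi/T)\mathbb Z$, the long-run average of $(\E\chi_i)^2$ is at least $1+\eta^2|\bar P|^2/2$. The long-run average of $\chi_{i-1}^2$ is $1+(\eta^2/2)\sum_n(1+h^2\omega_n^2)|c_n|^2$. String stability and $\E\chi_i^2\ge(\E\chi_i)^2$ imply
\[
\Bigl|(1-S+SZ)c_0+SZ\sum_{n\ne0}c_n\Bigr|^2\le\sum_n(1+h^2\omega_n^2)|c_n|^2 .
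\]
By Cauchy--Schwarz, the supremum over $(c_n)$ of the ratio of the two sides is the left side of \eqref{eq:nec}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:headway}}\label{app:headway}

\emph{Step 1 (Lower bounds).} Lemma~\ref{lem:mom} gives $|1-Z-\jj\omega\bar b|\le\frac32\omega^2\bar b^2$ and $|Z|^2\ge1-3\omega^2\bar b^2$. Since $S=\jj\omega R$,
\[
|1-S(1-Z)|^2\ge1+2\omega^2\bar b\re R-3|S|\omega^2\bar b^2 .
\]
Multiply \eqref{eq:nec} by $1+h^2\omega^2$. For $\omega\neq0$ and any string-stable $h$, we obtain
\begin{equation}\label{eq:low}
h^2+3|S|\bar b^2\ge2\bar b\re R+|RZ|^2\sum_{n\ne0}\frac1{1+h^2\omega_n^2}.
\end{equation}
Letting $\omega\to0$ gives $h^2\ge2\bar b\alpha/k_p$, which is the lower bound in (a).

For $|\omega|\le\pi/T$ and $n\neq0$, we have $|\omega_n|\ge\pi/T$. By convexity, $\omega_n^{-2}+\omega_{-n}^{-2}\ge2(T/(2\pi n))^2$. Thus
\begin{equation}\label{eq:alias}
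\sum_{n\ne0}\frac1{1+h^2\omega_n^2}\ge\frac{T^2/12}{h^2+T^2/\pi^2}.
\end{equation}
Put $H:=h^2+3\gamma_S\bar b^2$, which is at least $h^2+T^2/\pi^2$. For $|\omega|\le\pi/T$, \eqref{eq:low} and continuity give $H\ge2\bar b\re R+\varsigma_0^2|RZ|^2/H$. Solving for $H$,
\[
H\ge\bar b\re R+\sqrt{\bar b^2(\re R)^2+\varsigma_0^2|R|^2}-\varsigma_0\gamma_R(1-|Z|).
\]
The expression maximized in $\Lambda(\varsigma_0)$ is at most $3\bar b|R|$, while $\Lambda(\varsigma_0)\ge2\bar b\max\re R>0$. Since $R$ is strictly proper, the maximizer satisfies $|\omega|\le\bar\omega$ for some $\bar\omega>0$ depending only on $R$. Take $b_0:=\min\{1/2,\pi/(2\bar\omega)\}$. Then $\bar b\le b_0$ implies $T\le1$ and $\bar\omega\le\pi/T$. At the maximizer, $1-|Z|\le3\bar\omega^2\bar b^2$, and the lower bound in (b) follows.

\emph{Step 2 (Rest of (b)).} The upper bound follows from \eqref{eq:closed} and Lemma~\ref{lem:mom}. If $\gamma_R=R(0)=\alpha/k_p$, the choice $\omega=0$ gives $\Lambda(\varsigma_0)\ge\gamma_R(\bar b+\tilde b)$, so the leading terms agree.

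\emph{Step 3 (Upper bound in (a)).} Let $L:=T+m_1$. By \eqref{eq:dom}, $|\bar\eps(t)|\le\int_0^t|w(s)|\Prob(T+V>t-s)\,ds$. Young's convolution inequality gives $2\ip w{R\bar\eps}\le2\gamma_RL\|w\|^2$.

To bound $\E\|S\eps\|^2$, we may truncate $w$ to a bounded interval in \eqref{eq:repr} while keeping $D$ fixed. Causality of $S$ and monotone convergence remove the truncation afterwards. We then have
\[
(S\eps)_\omega=Rw_\omega-\Xi_\omega,\qquad \Xi_\omega:=\frac R{\sqrt{2\pi}}\int w(s)e^{-\jj\omega D(s)}ds .
\]
With $\omega_c:=\gamma_S/\gamma_R$, we have $|R|^2\le2\gamma_S^2/(\omega_c^2+\omega^2)$. Hence
\[
\|\Xi\|^2\le\gamma_R\gamma_S\iint|w(s)w(s')|\,e^{-\omega_c|D(s')-D(s)|}\,ds\,ds'.
\]
For $s<s'$, we have $D(s')-D(s)\ge(s'-s-T-V_{k(s)})_+$. The variable $V_{k(s)}$ has the law of $V$, because $\{k(s)=k\}\in\F_{k-1}$. Young's inequality now gives $\E\|\Xi\|^2\le2\gamma_R\gamma_S(L+1/\omega_c)\|w\|^2$. Together with Lemmas~\ref{lem:mom} and~\ref{lem:gain},
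\[
\E\|S\eps\|^2\le\min\{6\gamma_R^2+4\gamma_R\gamma_SL,\ 2\gamma_S^2L^2\}\|w\|^2\le6\gamma_R\gamma_SL\|w\|^2 .
\]
The last step uses the first bound when $\gamma_SL\ge3\gamma_R$, and the second otherwise. With \eqref{eq:J}, this proves (a).

\emph{Step 4 (Reduction for (c)).} Under the hypotheses of (c), $V_k=\delta_k$ and $D(s)=t_{k(s)}+\delta_{k(s)}\le s+2T$. Let $y:=R^*w$, where $R^*$ is the adjoint, so that $\|y\|_{H^1}\le(\gamma_R+\gamma_S)\|w\|$. By \eqref{eq:repr},
\[
\ip w{R\eps}=\int_0^\infty w(s)\int_s^{D(s)}y(t)\,dt\,ds .
\]
Replacing $y(t)$ by $y(s)$ changes this by at most $2T^2\|w\|\|\dot y\|$. Also $\E\|S\eps\|^2=O(T^2)\|w\|^2$ by Lemma~\ref{lem:gain}. Conditioning cell by cell, we obtain
\begin{equation}\label{eq:red}
J\le2\bar b\ip yw+2\E\ip{\beta y}w+O(T^2)\|w\|^2,\qquad \beta(s):=t_{k(s)}-s-T/2 .
\end{equation}

\emph{Step 5 (Effect of the events).} Let $K:=(\sigma\rho)^{-1/2}$. We claim that, for every realization and every $z\in H^1$,
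\begin{equation}\label{eq:block}
\ip{\beta y+z}w\le\|w\|\Bigl[\bigl(\varsigma_1^2\|y\|^2+\|z\|^2\bigr)^{1/2}+(2K+3)T^{1/3}\bigl(T\|y\|_{H^1}+\|z\|_{H^1}\bigr)\Bigr].
\end{equation}
Put $\ell:=T^{1/3}\ge T$, and group consecutive cells into blocks $B$ with lengths in $[\ell,2\ell]$. On each block, replace $y$ and $z$ by their averages $y_B$ and $z_B$. By Poincar\'e's inequality, this changes the left side by at most $2\ell(T\|\dot y\|+\|\dot z\|)\|w\|$.

Call a cell \emph{short} if its length is less than $T$. If cell $k\subset B$ is short, then \eqref{eq:static} and the continuity of $u$ give
\[
|u(t_k)|\le K|u(t_k)-u(t_{k-1})|\le K\sqrt T\,\|w\|_B .
\]
If $B$ contains short cells, let $k'$ and $k''$ be the first and the last. Let $B_0$ be cell $k'$, and let $B_1:=(t_{k'},t_{k''}]$. Otherwise let $B_0$ and $B_1$ be empty. In both cases $|\int_{B_1}w|\le2K\sqrt T\|w\|_B$.

Put $a:=(T+\tau)/3\in[T/3,T/2]$, and define on $B$
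\[
f(s):=\begin{cases}0,&s\in B_0,\\ (t_{k(s)}-s-a)\,y_B,&s\in B_1,\\ \beta(s)y_B+z_B,&\text{otherwise.}\end{cases}
\]
The cells in the third case have length $T$, so $f^2$ has average $\varsigma_0^2y_B^2+z_B^2$ on each. On a cell of length $G\in[\tau,T]$ in $B_1$, the average is $(G^2/3-aG+a^2)y_B^2$. The coefficient is convex in $G$ and equals $\varsigma_1^2$ at $G=\tau$ and at $G=T$. Hence $\|f\|_B^2\le|B|(\varsigma_1^2y_B^2+z_B^2)$.

On $B_1$, the difference $\beta y_B+z_B-f$ is the constant $z_B-(T/2-a)y_B$. Since $|B_0|\le T$, it follows that
\[
\Bigl|\int_B(\beta y_B+z_B-f)w\Bigr|\le(2K+1)\sqrt T\,(T|y_B|+|z_B|)\|w\|_B .
\]
Now sum over the blocks using Cauchy--Schwarz. We have $\ell\sum_By_B^2\le\sum_B|B|y_B^2\le\|y\|^2$, and likewise for $z$. Since $\sqrt{T/\ell}=T^{1/3}$, this proves \eqref{eq:block}.

\emph{Step 6 (Conclusion).} Let $\lambda:=\Lambda(\varsigma_1)$ and
\[
\theta:=\frac{2\bar b\re R}\lambda+\frac{\varsigma_1^2|R|^2}{\lambda^2}.
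\]
By \eqref{eq:pr} and the definition of $\Lambda$, we have $0\le\theta\le1$. Choose $z_\omega:=\lambda(1-\sqrt{1-\theta})\,w_\omega$. Since $\lambda\ge\varsigma_1\gamma_R$ and $\bar b\le3T/2$,
\[
|z_\omega|\le\lambda\theta|w_\omega|\le(2\bar b+\varsigma_1)|y_\omega|\le4T|y_\omega| .
\]
The error term in \eqref{eq:block} is therefore $O(T^{4/3})\|w\|^2$. Applying $2XY\le\lambda X^2+Y^2/\lambda$ to its main term gives
\[
2\ip{\beta y}w\le\frac{\varsigma_1^2\|y\|^2+\|\lambda w-z\|^2}{\lambda}+O(T^{4/3})\|w\|^2 .
\]
Insert this into \eqref{eq:red} and use Plancherel's theorem:
\[
J\le\int_\R\bigl[\lambda\theta+\lambda(1-\theta)\bigr]|w_\omega|^2d\omega+O(T^{4/3})\|w\|^2=\bigl(\lambda+O(T^{4/3})\bigr)\|w\|^2 .
\]
This is the upper bound in (c). If $\tau_m\ge T/2$, then $\varsigma_1=\varsigma_0$, and the lower bound in (b) completes the proof of \eqref{eq:exact}.\hfill$\blacksquare$

\begin{thebibliography}{99}
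\small

\bibitem[Aguilera et al.(2026)]{Aguilera2026}
Aguilera, F., Jaque, V., Peters, A.A., and Maass, A.I. (2026). Expected string stability of human-led vehicle platoons under stochastic communication delays (full version). arXiv:2606.06406.

\bibitem[Antunes and Hespanha(2023)]{Antunes2023}
Antunes, D.J. and Hespanha, J.P. (2023). Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033.

\bibitem[Araki et al.(1996)]{Araki1996}
Araki, M., Ito, Y., and Hagiwara, T. (1996). Frequency response of sampled-data systems. \emph{Automatica}, 32(4).

\bibitem[Cantoni et al.(2019)]{Cantoni2019}
Cantoni, M., Kao, C.Y., and Fabbro, M.A. (2019). Integral quadratic constraints for asynchronous sample-and-hold links. arXiv:1912.10323.

\bibitem[Dolk et al.(2017)]{Dolk2017}
Dolk, V.S., Ploeg, J., and Heemels, W.P.M.H. (2017). Event-triggered control for string-stable vehicle platooning. \emph{IEEE Trans. Intell. Transp. Syst.}, 18(12).

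\bibitem[Maass et al.(2024)]{Maass2024}
Maass, A.I., Vargas, F.J., Peters, A.A., and Yuz, J.I. (2024). Stochastic $\mathcal L_p$ string stability analysis in predecessor-following platoons under packet losses. arXiv:2403.11043.

\bibitem[Megretski and Rantzer(1997)]{Megretski1997}
Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. \emph{IEEE Trans. Autom. Control}, 42(6).

\bibitem[Mirkin(2007)]{Mirkin2007}
Mirkin, L. (2007). Some remarks on the use of time-varying delay to model sample-and-hold circuits. \emph{IEEE Trans. Autom. Control}, 52(6).

\bibitem[\"Onc\"u et al.(2014)]{Oncu2014}
\"Onc\"u, S., Ploeg, J., van de Wouw, N., and Nijmeijer, H. (2014). Cooperative adaptive cruise control: Network-aware analysis of string stability. \emph{IEEE Trans. Intell. Transp. Syst.}, 15(4).

\bibitem[Pan et al.(2026)]{Pan2026}
Pan, D., Ge, X., Ding, D., and Zhang, X.M. (2026). Article on string-stable platooning under non-uniform stochastic delays, as cited and described in Aguilera et al.\ (2026).

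\bibitem[Ploeg et al.(2014)]{Ploeg2014}
Ploeg, J., van de Wouw, N., and Nijmeijer, H. (2014). $\mathcal L_p$ string stability of cascaded systems: Application to vehicle platooning. \emph{IEEE Trans. Control Syst. Technol.}, 22(2).

\bibitem[Qin et al.(2017)]{Qin2017}
Qin, W.B., Gomez, M.M., and Orosz, G. (2017). Stability and frequency response under stochastic communication delays with applications to connected cruise control design. \emph{IEEE Trans. Intell. Transp. Syst.}, 18(2).

\bibitem[Schlotterbeck et al.(2024)]{Schlotterbeck2024}
Schlotterbeck, C., Gallegos, J.A., Teel, A.R., and N\'u\~nez, F. (2024). Stability guarantees for a class of networked control systems subject to stochastic delays. \emph{IEEE Trans. Autom. Control}.

\bibitem[Talak and Modiano(2019)]{Talak2019}
Talak, R. and Modiano, E. (2019). Age-delay tradeoffs in queueing systems. arXiv:1911.05601.

\end{thebibliography}

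\end{document}
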